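\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MIV}{\mathrm{MIV}_{\mathrm{OLS}}}
\newcommand{\Rante}{R_n^{\mathrm{ante}}}
\newcommand{\Rpost}{R_n^{\mathrm{post}}}
\DeclareMathOperator{\cov}{cov}
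\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{The Statistical Cost of Internal Validity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how accurately one can estimate the average treatment effect for \emph{some} subpopulation containing at least a fraction $\rho$ of the population of interest, when both the subpopulation and the estimator can be chosen freely. Suppose that treatment is unconfounded given $d$ covariates, that the outcome regressions and the covariate density have smoothness $\beta<d/2$, and that the propensity score is restricted only by overlap. We show that the minimax rate is $n^{-k\beta/(2\beta+(k-1)d)}$, where the integer $k$ jumps at an explicit infinite sequence of thresholds as $\rho$ rises to one. The first threshold is exactly the internal validity of the ordinary least squares (OLS) weights, as measured by Poirier and S{\l}oczy\'nski. Any procedure that guarantees a larger share converges at a polynomially slower rate. The upper bounds use weights that do not depend on outcomes, while the lower bounds allow the subpopulation to be selected on potential outcomes after the estimate is known. The results extend to instrumental variables, difference-in-differences, many strata, and smooth propensity scores with a rough covariate density. The thresholds also give the largest share for which an effect is identified from comparisons within groups of fixed size.
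\end{abstract}

\section{Introduction}

A useful estimate of a treatment effect must be accurate, and it must apply to many people. Poirier and S{\l}oczy\'nski (2026), henceforth PS, make the second requirement quantitative. They study estimands of the form
\begin{equation}\label{eq:mu}
\mu(a,\tau_0)=\E[a(X)\tau_0(X)\mid W_0=1],\qquad \E[a(X)\mid W_0=1]=1,
\end{equation}
where $W_0$ indicates the population of interest and $\tau_0$ is the conditional average treatment effect (CATE). If $a\ge0$, the largest subpopulation whose average effect equals \eqref{eq:mu} for every $\tau_0$ makes up a fraction $1/\operatorname{ess\,sup}a$ of that population. PS call this fraction the measure of internal validity (MIV). For OLS it can be small. In their application to cash transfers it is at most 47\%.

The average treatment effect (ATE) itself has an MIV of one, so the diagnostic on its own always favors targeting the ATE directly. It does not say what precision must be given up in return. In particular, it does not say whether a low MIV is a defect of OLS that a better method would remove, or a limit of the data that every equally precise method shares.

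In this paper we determine this trade-off over all estimators and all subpopulations. Fix a share $\rho$, and define the error of an estimate as its distance from the nearest average effect of a subpopulation of share at least $\rho$. Let the outcome regressions and the density of the $d$ covariates have H\"older smoothness $\beta$, and place no smoothness condition on the propensity score. We construct thresholds $0=\rho_1<\rho_2\le\rho_3\le\cdots\uparrow1$ such that the minimax error is of exact order
\begin{equation}\label{eq:rate}
r_{n,k}(\beta)=\max\Big\{n^{-1/2},\;n^{-\frac{k\beta}{2\beta+(k-1)d}}\Big\}
\qquad\text{for }\rho_{k-1}<\rho<\rho_k .
\end{equation}
The thresholds depend on the overlap assumption, but not on $\beta$ or $d$. If $\beta\ge d/2$, every share below one is available at the parametric rate. If $\beta<d/2$, as with Lipschitz regressions on three or more covariates, the rate deteriorates in infinitely many steps.

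The first threshold, $\rho_2$, is the MIV of the OLS weights. Settling for a smaller subpopulation does not improve the rate, and insisting on a larger one worsens it by a power of $n$. The number that PS compute for one particular estimand is therefore a limit on every procedure that converges at the fastest rate.

The result also does not depend on how generously internal validity is defined. We attain \eqref{eq:rate} for a weighted estimand whose weights depend only on the distribution of treatment and covariates. We prove the lower bound even when an oracle, who knows all potential outcomes and has seen the estimate, picks the subpopulation that fits the estimate best.

Finally, the thresholds are not specific to this smoothness model. With $M$ equally likely strata, a share between $\rho_{k-1}$ and $\rho_k$ can be reached consistently if and only if $n/M^{1-1/k}\to\infty$. With groups of $k$ units that share a latent confounder, $\rho_k$ is the largest share that any identified estimand can guarantee. A parallel result holds when the propensity score is smooth but the covariate density is not.

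\subsection*{Implications for Empirical Practice}

When covariates are rich relative to the sample size, OLS and direct estimation of the ATE are the two ends of a sequence of efficient choices. Suppose that propensity scores lie in $[0.1,0.9]$ and that the regressions are Lipschitz in ten covariates. To guarantee an error of $\epsilon$, one needs on the order of $\epsilon^{-6}$ observations for any share below 36\%, $\epsilon^{-8}$ from there to 77.8\%, and $\epsilon^{-26/3}$ from there to 93.9\%. The exponent tends to ten as the share tends to one. A low MIV is thus not by itself a reason to abandon OLS weights, although an intermediate estimand may raise it substantially. These are worst-case, asymptotic statements, and we have not tuned our estimator for finite samples.

\subsection*{Literature Review}

Angrist (1998) derives the OLS weights. Crump et al.\ (2009), Li, Morgan, and Zaslavsky (2018), and Goldsmith-Pinkham, Hull, and Koles\'ar (2024) choose weights to minimize an asymptotic variance, which under strict overlap changes precision by a constant factor. Mogstad and Torgovitsky (2024) argue that a target parameter should be judged both by the size of its subpopulation and by the difficulty of estimating it. Vilfort (2026) develops inference that is robust to the choice of weights across finitely many groups. We are not aware of an earlier minimax analysis in which only the size of the subpopulation is prescribed.

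The closest results concern the two ends of \eqref{eq:rate}. The rate $r_{n,2}$ is that of Robins et al.\ (2008, 2009), who also introduce higher-order $U$-statistics for causal functionals and use differences between nearby observations. The limiting rate $n^{-\beta/d}$ is, for $\beta=1$, the order of the matching bias in Abadie and Imbens (2006). Armstrong and Koles\'ar (2021) prove optimality results for matching conditional on the realized design. For discrete covariates, Zeng et al.\ (2024) show that consistent estimation of the ATE requires $M=o(n\log n)$, whereas $M=o(n^2)$ suffices for the variance-weighted effect when the covariate distribution is known. Tan and Syrgkanis (2026) report a matching upper bound for the ATE. Aronow and Lopatto (2026) and Hou and Li (2026) show that a rough covariate density slows the estimation of a variance and of the CATE. Each of these papers fixes the estimand.

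We borrow two ideas. The first is that pooling a fixed number of units with the same covariates produces weights that are polynomials in the propensity score. Lee and Weidner (2026) use this to bound the ATE, and they characterize the undominated bounds based on pairs. The second is the duality between polynomial approximation and moment matching (Lepski, Nemirovski, and Spokoiny, 1999; Wu and Yang, 2019). Sample sizes of order $M^{1-1/k}$ for functionals of degree $k$ appear in Acharya et al.\ (2017) and Kong and Valiant (2018). Our lower bound differs from the usual argument because the target is a set, which depends on the whole distribution of individual effects.

\subsection*{Plan of the Paper and Notation}

Section \ref{sec:example} gives an example and Section \ref{sec:setup} sets up the problem. Section \ref{sec:main} states the main results, Section \ref{sec:apps} applies them to common estimands, and Section \ref{sec:est} describes the estimator. Section \ref{sec:concl} concludes. All proofs are in the appendix.

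As in PS, $\E_{W_0}$ and $\P_{W_0}$ condition on $W_0=1$. We write $\TV$ for total variation distance. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the distribution within the model. Bounds are asserted for all large $n$. With $\ell=\lceil\beta\rceil-1$, the class $\cH(\beta,L)$ contains the functions on $[0,1]^d$ whose derivatives of order at most $\ell$ are bounded by $L$ and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.

\section{Motivating Example}\label{sec:example}

Let $X$ be uniform on $M$ strata, and let a binary treatment $D$ be unconfounded given $X$, with propensity score $p(X)$. For two units from the same stratum,
\[
\E[(1-D_1)(Y_2-Y_1)\mid X]=p(X)(1-p(X))\,\tau_0(X).
\]
Pairs therefore deliver the OLS weights. Further units from the stratum can be used to reweight. For a polynomial $q(z)=\sum_{j=0}^{k-2}q_jz^j$, put
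\[
\tilde q(D_3,\dots,D_k)=\sum_{j=0}^{k-2}q_j\prod_{l=3}^{j+2}D_l,\qquad w(z)=z(1-z)q(z).
\]
Then
\begin{equation}\label{eq:tuple}
\E[(1-D_1)(Y_2-Y_1)\,\tilde q(D_3,\dots,D_k)\mid X]=w(p(X))\,\tau_0(X).
\end{equation}
Thus $k$ units deliver any polynomial weight of degree at most $k$ that vanishes at zero and one.

A higher degree allows flatter weights. If $p(X)\in[0.1,0.9]$, the OLS weights guarantee an MIV of $0.09/0.25=36\%$, and the quartic $w(z)=z(1-z)[17-50z(1-z)]$ guarantees $225/289\approx78\%$. But a sample contains on the order of $n^k/M^{k-1}$ tuples of $k$ units from a common stratum. When $M$ is much larger than $n$, quadruples are far scarcer than pairs.

This calculation covers only one family of estimators. Another estimator might be nonlinear in the outcomes, or might learn how effects vary and adjust its target accordingly. With continuous covariates there is a further difficulty, since the usual higher-order bias corrections create negative weights. We show that the first possibility offers no gain and that the second difficulty can be avoided.

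\section{Estimation with a Guarantee of Internal Validity}\label{sec:setup}

\subsection{Preliminaries}

Let $P$ be the distribution of $(Y(1),Y(0),D,X)$. We observe $n$ independent copies of $(Y,D,X)$, where $Y=Y(D)$. Write $p(x)=\P(D=1\mid X=x)$, $m_j(x)=\E[Y(j)\mid X=x]$, and $\tau_0=m_1-m_0$. The population of interest is either everyone ($W_0=1$) or the treated ($W_0=D$). We set $t(z)=1$ in the first case and $t(z)=z$ in the second, so that $\P(W_0=1\mid X)=t(p(X))$.

\begin{definition}[Overlap Class]\label{def:overlap}
A set $\cN$ of distributions on $\R$ is \emph{admissible} if
\begin{enumerate}
\item it is convex;
\item it is closed under coarsening: if $V$ has its distribution in $\cN$, then so does $\E[V\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$;
\item the closure $I$ of the union of the supports of its members is a nondegenerate compact interval.
\end{enumerate}
An \emph{overlap class} is an admissible set with $I\subset(0,1)$.
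\end{definition}

The first two conditions say that the overlap assumption survives pooling populations and dropping covariates. There are two leading examples. The class $\cN^\eta$, for $0<\eta<1/2$, contains all distributions on $[\eta,1-\eta]$. For a distribution $\nu$ whose support is a nondegenerate interval in $(0,1)$, the class $\cN_\nu$ contains all $\nu'$ with $\int\phi\,d\nu'\le\int\phi\,d\nu$ for every convex $\phi$.

Fix $L\ge2$, $\beta>0$, and an overlap class $\cN$.

\begin{assumption}[Unconfoundedness]\label{as:unc}
$(Y(1),Y(0))\indep D\mid X$, and $\E[Y(j)^2\mid X]\le L$ for $j=0,1$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
The distribution of $p(X)$ belongs to $\cN$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$X$ has a density $f\ge1/L$ on $[0,1]^d$, and $f,m_0,m_1\in\cH(\beta,L)$.
\end{assumption}

The functions $f$, $p$, $m_0$, and $m_1$ are all unknown.

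\subsection{Ex Ante and Ex Post Risk}

A \emph{subpopulation} is any indicator $W^*\le W_0$, which may depend on $(Y(1),Y(0),D,X)$ and on independent randomization. For $\rho\in(0,1]$, let
\[
\Theta_\rho(P)=\big\{\E[Y(1)-Y(0)\mid W^*=1]:\ \P_{W_0}(W^*=1)\ge\rho\big\}.
\]
A \emph{weighting rule of validity $\rho$} assigns to each $P$ a function $a_P$ with $0\le a_P\le1/\rho$ and $\E_{W_0}[a_P(X)]=1$, and depends on $P$ only through the distribution of $(D,X)$. These are the weights whose MIV is at least $\rho$.

\begin{definition}[Minimax Risks]
For a given model, let
\begin{align*}
\Rante(\rho)&=\inf_{\hat\theta,\,a}\ \sup_P\ \E_P\big|\hat\theta-\mu(a_P,\tau_0)\big|,\\
\Rpost(\rho)&=\inf_{\hat\theta}\ \sup_P\ \E_P\Big[\inf_{\theta\in\Theta_\rho(P)}|\hat\theta-\theta|\Big],
\end{align*}
where $\hat\theta$ ranges over all estimators and $a$ over all weighting rules of validity $\rho$. Both may depend on $n$.
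\end{definition}

Following PS, take $W^*=W_0\cdot1\{U\le\rho\,a_P(X)\}$ with $U$ an independent uniform variable. This shows that $\mu(a_P,\tau_0)\in\Theta_\rho(P)$, and hence $\Rpost(\rho)\le\Rante(\rho)$. The ex ante risk corresponds to their MIV uniformly in $\tau_0$. The ex post risk is more lenient than their MIV given $\tau_0$, because it also admits selection on potential outcomes.

\subsection{The Thresholds}

Let $\cV_k$ be the space of polynomials of degree at most $k$ that vanish at $0$ and $1$. For $k\ge1$, define
\begin{equation}\label{eq:rho}
\rho_k=\max\left\{\inf_{\nu\in\cN}\frac{\int w\,d\nu}{\int t\,d\nu}\ :\ w\in\cV_k,\ \ 0\le w\le t\text{ on }I\right\}.
\end{equation}
The maximum exists because the feasible set is compact and the objective is upper semicontinuous. For comparison, PS (Section 6.1) show that when $p(X)\sim\nu$, the MIV of the OLS weights is
\[
\MIV(\nu)=\frac{\int z(1-z)\,d\nu}{\int t\,d\nu\cdot\max_{z\in\supp\nu}z(1-z)/t(z)} .
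\]

\begin{proposition}\label{prop:rho}
We have $0=\rho_1<\rho_2\le\rho_3\le\cdots$, with $\rho_k<1$ for every $k$ and $\rho_k\to1$. Moreover, $\rho_2=\inf_{\nu\in\cN}\MIV(\nu)$.
\end{proposition}

\section{Quantifying the Cost of Internal Validity}\label{sec:main}

\subsection{The Cost with an Unrestricted Propensity Score}

Our main result uses the rates $r_{n,k}(\beta)$ defined in \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
Consider the model given by Assumptions \ref{as:unc}--\ref{as:smooth}, with any $\beta>0$ and $d\ge1$. Let $k\ge2$ and $\rho\in(0,1]$.
\begin{enumerate}
\item If $\rho<\rho_k$, then $\Rante(\rho)\lesssim r_{n,k}(\beta)$.
\item If $\rho>\rho_{k-1}$, then $\Rpost(\rho)\gtrsim r_{n,k}(\beta)$, even if $X$ is known to be uniform.
\end{enumerate}
In particular, $\Rpost(\rho)\asymp\Rante(\rho)\asymp r_{n,k}(\beta)$ whenever $\rho_{k-1}<\rho<\rho_k$.
\end{theorem}

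For the upper bound, we apply \eqref{eq:tuple} to units that lie within a distance $h$ of each other. The bias is of order $h^\beta$ and the variance is of order $n^{-1}+n^{-k}h^{-(k-1)d}$. Balancing the two gives \eqref{eq:rate}.

For the lower bound, suppose that $\rho>\rho_{k-1}$. A separation argument yields a pattern of effects $g(p)$ that averages to zero under every weight in $\cV_{k-1}$, yet has a positive average on \emph{every} subpopulation of share $\rho$. This hides the sign of $g$ from statistics that are linear in the outcomes, but not from their higher odd moments. We cancel those moments by giving a few neighborhoods much larger effects. These neighborhoods are rare enough to leave all averages over large subpopulations nearly unchanged. The sign of the effects can then be learned only from neighborhoods that hold at least $k$ observations.

\begin{remark}[Ex Ante and Ex Post Validity]
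The MIV given $\tau_0$ can greatly exceed the uniform MIV. For the first cash transfer specification in PS, the estimates are 83\% and 47\%. Theorem \ref{thm:main} shows that such a gap cannot be turned into a better guarantee, since the two notions have the same rates and the same thresholds.
\end{remark}

\begin{remark}[Boundary Cases]
The theorem determines the rate for every $\rho\in(0,1)$ other than the thresholds themselves, where it gives only the bounds from the two adjacent steps. At $\rho=1$, part 2 applies for every $k$. Hence no estimator of the ATE, or of the average effect on the treated, has worst-case error $O(n^{-\gamma})$ with $\gamma>\beta/d$.
\end{remark}

\subsection{The Cost with a Smooth Propensity Score}

The steps in \eqref{eq:rate} do not require a rough propensity score. They also appear when the covariate density is rough.

\begin{assumption}\label{as:rough}
Let $\alpha,\beta\in(0,1]$, $0<\eta<1/2$, and $0<\underline f<1<\overline f$. The density of $X$ on $[0,1]^d$ takes values in $[\underline f,\overline f]$. In addition, $p\in\cH(\alpha,L)$, $\eta\le p\le1-\eta$, and $m_0,m_1\in\cH(\beta,L)$.
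\end{assumption}

Define $\rho'_k$ by \eqref{eq:rho}, with $t(z)=z$, with $\cV_k$ replaced by $\operatorname{span}\{z^2,\dots,z^k\}$, and with $\cN$ replaced by the set of distributions on $I=[\underline f,\overline f]$ that have mean one.

\begin{theorem}\label{thm:rough}
Let $W_0=1$. In the model given by Assumptions \ref{as:unc} and \ref{as:rough},
\[
\Rpost(\rho)\asymp\Rante(\rho)\asymp r_{n,k}(\alpha+\beta)\qquad\text{whenever }\rho'_{k-1}<\rho<\rho'_k .
\]
Here $\rho'_1=0$, $\rho'_2=1/\overline f$, $\rho'_k<1$, and $\rho'_k\to1$.
\end{theorem}

When $\alpha+\beta<d/2$, the rate $r_{n,2}(\alpha+\beta)$ of Robins et al.\ (2008, 2009) is therefore available for every share below $1/\overline f$ and for no share above it. Since $\rho'_2\to1$ as $\overline f\to1$, the theorem also shows that some roughness in the distribution of $(D,X)$ is needed for the cost to arise.

\subsection{The Cost with Fixed Effects}

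We next drop smoothness altogether and return to the strata of Section \ref{sec:example}.

\begin{theorem}\label{thm:strata}
Let $X$ be uniform on $\{1,\dots,M\}$, and impose Assumptions \ref{as:unc} and \ref{as:overlap}. If $\rho_{k-1}<\rho<\rho_k$, then, uniformly in $M$,
\[
\Rpost(\rho)\asymp\Rante(\rho)\asymp\min\bigg\{1,\ \Big(\frac1n+\frac{M^{k-1}}{n^k}\Big)^{1/2}\bigg\}.
\]
\end{theorem}

In sibling designs, the number of units per stratum stays fixed however many families are sampled. The thresholds then limit identification itself. Suppose each group has a latent characteristic $X$ and contains $k\ge2$ units that are independent and identically distributed given $X$. An \emph{identified estimand} is any function, linear or not, of the distribution of $(Y_i,D_i)_{i=1}^k$.

\begin{theorem}\label{thm:groups}
Let $\rho\in(0,1]$. There is an identified estimand that belongs to $\Theta_\rho(P)$ for every $P$ satisfying Assumptions \ref{as:unc} and \ref{as:overlap} if and only if $\rho\le\rho_k$.
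\end{theorem}

\subsubsection*{Illustrative Example: Groups of Four}

Miller, Shenhav, and Grosz (2023) emphasize that the groups in which treatment varies are a selected sample. Take $k=4$, $W_0=1$, and $\cN=\cN^{0.1}$. Fixed effects OLS guarantees a share of 36\%. Averaging the difference in means equally over the groups in which treatment varies gives weights $1-p^4-(1-p)^4$, and guarantees 39\%. By Proposition \ref{prop:cheb} below, the optimum is $225/289\approx78\%$.

To attain it, multiply the difference in means by $51$ in groups with one or three treated units and by $-32$ in groups with two. The implied weight on the CATE is $12p(1-p)[17-50p(1-p)]$, which is positive. The most internally valid estimand thus puts negative weight on some comparisons in order to put nearly equal weight on all effects.

\section{Applications to Common Estimands}\label{sec:apps}

\subsection{Unconfoundedness}

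The first corollary shows that the diagnostic of PS is a sharp threshold for each given distribution of the propensity score.

\begin{corollary}\label{cor:ols}
Let the support of $\nu$ be a nondegenerate interval in $(0,1)$, and replace Assumption \ref{as:overlap} by $p(X)\sim\nu$. Then Theorem \ref{thm:main} holds with the thresholds of $\cN_\nu$, and $\rho_2=\MIV(\nu)$. In particular, if $\beta<d/2$, both risks are
\[
\asymp n^{-\frac{2\beta}{2\beta+d}}\ \text{ if }\rho<\MIV(\nu),
\qquad\qquad
\gtrsim n^{-\frac{3\beta}{2\beta+2d}}\ \text{ if }\rho>\MIV(\nu).
\]
\end{corollary}

Under the usual strict overlap assumption, all the thresholds have a closed form.

\begin{proposition}\label{prop:cheb}
Let $\cN=\cN^\eta$ and $\kappa=(\sqrt{1-\eta}+\sqrt\eta)/(\sqrt{1-\eta}-\sqrt\eta)$. Then
\[
\rho_k=\Big(\frac{\kappa^j-1}{\kappa^j+1}\Big)^2,
\qquad\text{where}\quad
j=\begin{cases}2\lfloor k/2\rfloor&\text{if }W_0=1,\\ k-1&\text{if }W_0=D.\end{cases}
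\]
\end{proposition}

Table \ref{tab} reports these values for $\eta=0.1$, where $\kappa=2$.

\begin{table}[ht]
\centering
\caption{The Cost of Internal Validity when $0.1\le p(X)\le0.9$}\label{tab}
\medskip
\begin{tabular}{lccccccc}
\hline\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 8 & $\infty$\\ \hline
$\rho_k$, entire population & 0.360 & 0.360 & 0.779 & 0.779 & 0.939 & 0.984 & 1\\
$\rho_k$, treated population & 0.111 & 0.360 & 0.605 & 0.779 & 0.882 & 0.969 & 1\\
Sample size exponent $\gamma$ & 6 & 7.33 & 8 & 8.4 & 8.67 & 9 & 10\\
\hline\hline
\end{tabular}

\smallskip
{\footnotesize\textit{Note:} The last row takes $\beta=1$ and $d=10$. An error of $\epsilon$ requires $n\asymp\epsilon^{-\gamma}$.}
\end{table}

\subsection{Instrumental Variables}

Let $Z$ be a binary instrument, with $D=D(Z)$, $Y=Y(D)$, $D(1)\ge D(0)$, and $(Y(1),Y(0),D(1),D(0))\indep Z\mid X$. The population of interest is now the compliers, $W_0=D(1)-D(0)$. Weighting rules may depend on the distribution of $(D,Z,X)$.

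\begin{corollary}\label{cor:iv}
Suppose that $\P(W_0=1)\ge1/L$, and that both $(Y(D(1)),Y(D(0)),Z,X)$ and $(D(1),D(0),Z,X)$ satisfy Assumptions \ref{as:unc}--\ref{as:smooth} with $\cN=\cN^\eta$. Then Theorem \ref{thm:main} holds for the compliers, with the thresholds that Proposition \ref{prop:cheb} gives for the entire population.
\end{corollary}

The first threshold, $4\eta(1-\eta)$, is the worst-case MIV of the weights $\var(Z\mid X)$ of the noninteracted instrumental variables estimand.

\subsection{Difference-in-Differences}

Consider a two-period panel in which no unit is treated in the first period, and let $Y(j)$ be the potential change in the outcome. Replace Assumption \ref{as:unc} by conditional parallel trends, $\E[Y(0)\mid D,X]=m_0(X)$, together with $\E[Y^2\mid D,X]\le L$. Put $m_1(X)=\E[Y\mid D=1,X]$. Theorem \ref{thm:main} then holds with $W_0=D$. Indeed, the upper bound uses unconfoundedness only through $\E[Y\mid D,X]=m_0(X)+D\tau_0(X)$ and the moment bound, and the distributions used in the lower bound satisfy parallel trends.

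\section{Estimation}\label{sec:est}

We now describe the estimator behind part 1 of Theorem \ref{thm:main}. Let $\rho<\rho_k$. Mixing a maximizer in \eqref{eq:rho} with a small amount of $z(1-z)$ gives a polynomial $w(z)=z(1-z)q(z)$ in $\cV_k$ and a number $\rho^\circ>\rho$ such that
\begin{equation}\label{eq:w}
0<w\le t\ \text{ on }I,\qquad \int w\,d\nu\ge\rho^\circ\int t\,d\nu\ \text{ for all }\nu\in\cN.
\end{equation}

Fix a large integer $J$. Divide $[0,1]^d$ into \emph{blocks} of side $1/J$, the blocks into \emph{cubes} of side $h\asymp n^{-k/(2\beta+(k-1)d)}$, and the cubes into \emph{cells} of side $h/J$. Let $A$ average a function over each cell. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each cube. Both operators use Lebesgue measure. Define
\begin{equation}\label{eq:K}
K=\Pi+(\Id-\Pi)A(\Id-\Pi),
\end{equation}
and write $A(x,x')$ and $K(x,x')$ for the integral kernels. The operator $K$ reproduces polynomials exactly, which controls the bias for any $\beta$. For large $J$ it is also close to the positive operator $A$, which keeps the weights positive. If $\beta\le1$, then $K=A$.

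Let $\hat f$ be the histogram of $X$ on the blocks, truncated below at $1/L$. Let $\hat S(Y)$ be the average, over all ordered $k$-tuples of distinct observations, of
\begin{equation}\label{eq:stat}
\frac{(1-D_1)(Y_2-Y_1)\,K(X_1,X_2)}{\hat f(X_1)^{k-1}}\ \tilde q(D_3,\dots,D_k)\prod_{l=3}^kA(X_1,X_l).
\end{equation}
Define $\hat S(D)$ in the same way with $D$ in place of $Y$. The estimator is $\hat\theta=\hat S(Y)/\hat S(D)$, truncated to $[-2L,2L]$ and set to zero if the denominator is zero.

The weights that $\hat\theta$ targets are approximately proportional to $w(\bar p)/t(\bar p)$, where $\bar p$ is the probability of treatment in a cell. For $k=2$, these are the OLS weights of a population regression saturated in the cells. When $\beta<d/2$, only a vanishing fraction of the sample belongs to a tuple for which \eqref{eq:stat} is nonzero. The estimand nevertheless represents a share $\rho$ of the population.

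\section{Conclusion}\label{sec:concl}

We have determined the best precision that is compatible with a given level of internal validity. When the covariates are too rich for root-$n$ estimation, the rate falls in steps, and the first step occurs at the MIV of OLS. Nonlinear estimators and subpopulations chosen after the fact do not move these steps. The rates at the thresholds themselves remain open, as do the case without strict overlap and the extension of Theorem \ref{thm:rough} to smoothness above one.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Abadie, A., and G. Imbens (2006): ``Large Sample Properties of Matching Estimators for Average Treatment Effects,'' \emph{Econometrica}, 74, 235--267.
\item Acharya, J., A. Orlitsky, A. Suresh, and H. Tyagi (2017): ``Estimating R\'enyi Entropy of Discrete Distributions,'' \emph{IEEE Transactions on Information Theory}, 63, 38--56.
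\item Angrist, J. (1998): ``Estimating the Labor Market Impact of Voluntary Military Service Using Social Security Data on Military Applicants,'' \emph{Econometrica}, 66, 249--288.
\item Armstrong, T., and M. Koles\'ar (2021): ``Finite-Sample Optimal Estimation and Inference on Average Treatment Effects Under Unconfoundedness,'' \emph{Econometrica}, 89, 1141--1177.
\item Aronow, P., and P. Lopatto (2026): ``Nearly-Minimax Variance Estimation under Rough Random Design,'' arXiv:2607.13170.
\item Crump, R., V. J. Hotz, G. Imbens, and O. Mitnik (2009): ``Dealing with Limited Overlap in Estimation of Average Treatment Effects,'' \emph{Biometrika}, 96, 187--199.
\item Diaconis, P., and D. Freedman (1980): ``Finite Exchangeable Sequences,'' \emph{Annals of Probability}, 8, 745--764.
\item Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.
\item Goldsmith-Pinkham, P., P. Hull, and M. Koles\'ar (2024): ``Contamination Bias in Linear Regressions,'' \emph{American Economic Review}, 114, 4015--4051.
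\item Hou, Y., and Z. Li (2026): ``Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness,'' arXiv:2610.18623.
\item Kong, W., and G. Valiant (2018): ``Estimating Learnability in the Sublinear Data Regime,'' \emph{Advances in Neural Information Processing Systems}, 31.
\item Lee, S., and M. Weidner (2026): ``Bounding Treatment Effects by Pooling Limited Information across Observations,'' arXiv:2111.05243.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.
\item Li, F., K. Morgan, and A. Zaslavsky (2018): ``Balancing Covariates via Propensity Score Weighting,'' \emph{Journal of the American Statistical Association}, 113, 390--400.
\item Miller, D., N. Shenhav, and M. Grosz (2023): ``Selection into Identification in Fixed Effects Models, with Application to Head Start,'' \emph{Journal of Human Resources}, 58, 1523--1566.
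\item Mogstad, M., and A. Torgovitsky (2024): ``Instrumental Variables with Unobserved Heterogeneity in Treatment Effects,'' in \emph{Handbook of Labor Economics}, vol.~5.
\item Poirier, A., and T. S{\l}oczy\'nski (2026): ``Quantifying the Internal Validity of Weighted Estimands,'' arXiv:2404.14603, first version 2024.
\item Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' \emph{IMS Collections}, 2, 335--421.
\item Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): ``Semiparametric Minimax Rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\item Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.
\item Tan, J., and V. Syrgkanis (2026): ``CausalSmith: A Formally Grounded, Self-Improving Agentic Framework for Automated Research in Causal Inference,'' arXiv:2607.22511.
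\item Vilfort, V. (2026): ``Robust Inference for Weighted Estimands,'' arXiv:2607.07524.
\item Wu, Y., and P. Yang (2019): ``Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen,'' \emph{Annals of Statistics}, 47, 857--883.
\item Zeng, Z., S. Balakrishnan, Y. Han, and E. Kennedy (2024): ``Causal Inference with High-Dimensional Discrete Covariates,'' arXiv:2405.00118.
\end{list}}

\appendix

\section{Proofs of Key Results}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:K}
The kernel $K(x,x')$ is symmetric, and it vanishes unless $x$ and $x'$ lie in the same cube. For a constant $C$ that depends only on $(\beta,d)$,
\[
|K(x,x')-A(x,x')|\le CJ^{-1}h^{-d},\qquad \|K\psi-\psi\|_\infty\le CL'h^\beta\quad\text{for all }\psi\in\cH(\beta,L').
\]
\end{lemma}

\begin{proof}
The first claim is clear from \eqref{eq:K}. By scaling, $\Pi(x,x')$ is bounded by $Ch^{-d}$ and is $Ch^{-d-1}$-Lipschitz in $x$ within a cube. Cells have diameter $\sqrt d\,h/J$, so the kernel of $F=(\Id-A)\Pi$ is bounded by $CJ^{-1}h^{-d}$. Expanding \eqref{eq:K} gives $K-A=F+F^*-\Pi F$, which proves the first inequality. It follows that $K$ has norm at most $C$ as an operator on $L^\infty$. Since $K\Pi=\Pi$, the second inequality follows by subtracting from $\psi$ a Taylor polynomial on each cube.
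\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $\epsilon=J^{-\min\{\beta,1\}}$. In Steps 1 and 2, the $O(\cdot)$ terms are uniform in $x$ and $P$, and their constants do not depend on $J$ or $h$.

\medskip\noindent\textbf{Step 1: The Mean.}
Let $\bar f$ be the average of $f$ on each block, and let $\bar p=A(pf)/Af$. Then $\bar p(X)$ is the conditional mean of $p(X)$ given the cell, so its distribution is in $\cN$. Let $S(Y)$ and $S(D)$ be the expectations of the two statistics when $\hat f$ is replaced by $\bar f$.

Given $X_1$, the factors in \eqref{eq:stat} that involve units $3,\dots,k$ have mean $(Af)^{k-2}q(\bar p)$, evaluated at $X_1$. Put
\[
v=(1-p)\,f\,(Af)^{k-2}\,q(\bar p)\big/\bar f^{\,k-1},\qquad b=Kv.
\]
We have $\E[Y\mid X]=m_0+p\tau_0$ and $\E[(1-D)Y\mid X]=(1-p)m_0$. By the symmetry of $K$,
\[
S(Y)=\int v\,\big[K(m_0f)-m_0Kf\big]+\int\tau_0\,p\,b\,f,\qquad S(D)=\int p\,b\,f .
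\]
The functions $v$ and $b$ are bounded. By Lemma \ref{lem:K}, both $K(m_0f)$ and $m_0Kf$ equal $m_0f+O(h^\beta)$, so the first integral is $O(h^\beta)$.

Set $\omega=b$ if $W_0=D$, and $\omega=K(pb)$ if $W_0=1$. In the second case, for $\psi\in\{1,\tau_0\}$, Lemma \ref{lem:K} gives
\[
\int\psi f\omega=\int K(\psi f)\,pb=\int\psi f\,pb+O(h^\beta).
\]
In both cases, therefore,
\begin{equation}\label{eq:mean}
S(Y)=\E[W_0\,\omega(X)\tau_0(X)]+O(h^\beta),\qquad S(D)=\E[W_0\,\omega(X)]+O(h^\beta).
\end{equation}

\medskip\noindent\textbf{Step 2: The Weights.}
The density $f$ is at least $1/L$ and varies by $O(\epsilon)$ on each block. Hence $Af/\bar f=1+O(\epsilon)$ and $Ap=\bar p+O(\epsilon)$. By Lemma \ref{lem:K},
\[
b=Av+O(\epsilon)=(1-\bar p)\,q(\bar p)\,(Af/\bar f)^{k-1}+O(\epsilon)=(1-\bar p)\,q(\bar p)+O(\epsilon).
\]
Likewise, $K(pb)=A(pb)+O(\epsilon)=\bar p(1-\bar p)q(\bar p)+O(\epsilon)$. Thus, in both cases,
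\begin{equation}\label{eq:omega}
\omega=w(\bar p)/t(\bar p)+O(\epsilon).
\end{equation}
By \eqref{eq:w}, the leading term lies in $[c,1]$. The probability of $W_0=1$ given the cell is $t(\bar p)$, so
\[
\E_{W_0}[w(\bar p)/t(\bar p)]=\E[w(\bar p)]\big/\E[t(\bar p)]\ge\rho^\circ>\rho .
\]
We may therefore fix $J$ so large that $\omega\ge c/2$ and $\E_{W_0}[\omega]\ge\rho\sup\omega$ for every $P$. Then $a_P=\omega/\E_{W_0}[\omega]$ is a weighting rule of validity $\rho$, because $\omega$ depends only on $f$ and $p$. With $\theta=\mu(a_P,\tau_0)$, equation \eqref{eq:mean} gives
\begin{equation}\label{eq:bias}
|S(Y)-\theta S(D)|\le Ch^\beta,\qquad S(D)\ge c_0>0 .
\end{equation}

\medskip\noindent\textbf{Step 3: The Sampling Error.}
Constants may now depend on $J$. Write $\hat S(Y)=\sum_B\hat f_B^{\,1-k}U_B$, where the sum is over blocks and $U_B$ is the $U$-statistic that keeps the terms with $X_1\in B$. Its symmetrized kernel $H$ satisfies
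\[
|H|\le Ch^{-(k-1)d}\Big(1+\sum_{l\le k}|Y_l|\Big)\,1\{X_1,\dots,X_k\text{ lie in one cube}\}.
\]
Let $H_j$ be the conditional mean of $H$ given its first $j$ arguments. A cube has probability at most $Lh^d$, so $H_j$ satisfies the same bound with $j$ in place of $k$. Hence $|\E U_B|\le C$ and $\E H_j^2\le Ch^{-(j-1)d}$. Hoeffding's formula for the variance of a $U$-statistic gives
\begin{equation}\label{eq:var}
\var(U_B)\le C\sum_{j=1}^kn^{-j}\,\E H_j^2\le C\big(n^{-1}+n^{-k}h^{-(k-1)d}\big).
\end{equation}
Also, $\hat f_B^{\,1-k}$ is bounded and $\E|\hat f_B^{\,1-k}-\bar f_B^{\,1-k}|\le Cn^{-1/2}$. Our choice of $h$ makes $n^{-k}h^{-(k-1)d}\asymp h^{2\beta}$. Therefore $\E|\hat S(Y)-S(Y)|\lesssim r_{n,k}(\beta)$, and the same holds for $\hat S(D)$.

Note that $|\theta|\le2L$. On the event $\hat S(D)\ge c_0/2$, we have $|\hat\theta-\theta|\le(2/c_0)|\hat S(Y)-\theta\hat S(D)|$. By Markov's inequality, the complementary event has probability $O(r_{n,k}(\beta))$, and on it $|\hat\theta-\theta|\le4L$. Together with \eqref{eq:bias}, this gives $\E|\hat\theta-\theta|\lesssim r_{n,k}(\beta)$.
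\end{proof}

\subsection{Tools for the Lower Bounds}

\begin{lemma}[Separation]\label{lem:sep}
Let $\cN$ be admissible, let $t$ be positive and continuous on $I$, and let $\cV$ be a linear space of polynomials of degree at most $k$. Let $\rho(\cV)$ be the value of \eqref{eq:rho} with $\cV$ in place of $\cV_k$, and suppose $\rho(\cV)<\rho\le1$. Then there are $\nu\in\cN$ with finite support $\cZ$, where $|\cZ|>k$, and a function $g:\cZ\to\R$ with the following properties.
\begin{enumerate}
\item $\int gw\,d\nu=0$ for every $w\in\cV$.
\item If $V^*$ has distribution $\nu^t=t\,\nu/\int t\,d\nu$, then $\E[g(V^*)1_E]\ge1$ for every event $E$ of probability at least $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cN_0$ be the convex set of finitely supported members of $\cN$. Coarsening by a partition of $I$ into short intervals moves each point by at most the length of its interval. Hence every member of $\cN$ is a weak limit of members of $\cN_0$, and the supports of the latter have dense union in $I$. By convexity, there are $\nu_1,\nu_2,\ldots\in\cN_0$ whose supports increase to a dense set, with $|\supp\nu_1|>k$.

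Call $\nu\in\cN_0$ \emph{feasible} if some $w\in\cV$ satisfies $0\le w\le t$ on $\supp\nu$ and $\int(w-\rho t)\,d\nu\ge0$. Suppose that every $\nu\in\cN_0$ with more than $k$ support points is feasible. Fix any $\nu\in\cN_0$, and let $w_j$ be such a polynomial for $(1-1/j)\nu+\nu_j/j$. The $w_j$ are uniformly bounded at more than $k$ points, so a subsequence converges. Its limit $w$ lies in the compact convex set $\mathcal W=\{w\in\cV:0\le w\le t\text{ on }I\}$ and satisfies $\int(w-\rho t)\,d\nu\ge0$.

For a function that is affine in each of two arguments ranging over convex sets, and continuous in the first, whose range is compact, the maximum over the first and the infimum over the second can be interchanged (Fan, 1953). Thus
\[
\max_{w\in\mathcal W}\ \inf_{\nu\in\cN_0}\int(w-\rho t)\,d\nu=\inf_{\nu\in\cN_0}\ \max_{w\in\mathcal W}\int(w-\rho t)\,d\nu\ge0 .
\]
Passing to weak limits extends the infimum on the left to $\cN$. Hence $\rho(\cV)\ge\rho$, a contradiction.

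So some $\nu\in\cN_0$ with support $\cZ$, $|\cZ|>k$, is not feasible. In the finite-dimensional space $L^2(\nu)$, the nonempty compact convex set
\[
\mathcal U=\Big\{u:\ 0\le u\le t,\ \int u\,d\nu\ge\rho\int t\,d\nu\Big\}
\]
is then disjoint from the subspace $\cV$. Strict separation gives a function $g$ orthogonal to $\cV$ with $\min_{u\in\mathcal U}\int gu\,d\nu>0$. Scale $g$ so that this minimum equals $\int t\,d\nu$. Property 2 follows by taking $u(z)=t(z)\P(E\mid V^*=z)$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $\nu$ and $g$ be as in Lemma \ref{lem:sep}. Let $\delta>0$ and $\sigma\in\{-1,1\}$. Suppose that, under $P$, a $\cZ$-valued variable $V$ satisfies
\[
\TV\big(\P_{W_0}(V\in\cdot),\,\nu^t\big)\le\frac1{8\|g\|_\infty},\qquad
\E_{W_0}\Big|\frac{Y(1)-Y(0)}{\sigma\delta}-g(V)\Big|\le\frac14 .
\]
Then $\sigma\theta\ge\delta/2$ for every $\theta\in\Theta_\rho(P)$.
\end{lemma}

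\begin{proof}
Under $\P_{W_0}$, couple $V$ with $V^*\sim\nu^t$ so that $\E_{W_0}|g(V)-g(V^*)|\le1/4$. If $\P_{W_0}(W^*=1)\ge\rho$, then
\[
\sigma\,\E_{W_0}[W^*(Y(1)-Y(0))]\ge\delta\big(\E_{W_0}[W^*g(V^*)]-1/2\big)\ge\delta/2 .
\]
Now divide by $\P_{W_0}(W^*=1)\le1$.
\end{proof}

\begin{lemma}[Cancelling Higher Moments]\label{lem:xi}
For every $k$ and $\epsilon>0$, there is a finitely supported random variable $\xi$ with $\E|\xi-1|\le\epsilon$ and $\E\xi^l=0$ for all odd $l$ with $3\le l\le k$.
\end{lemma}

\begin{proof}
Let these exponents be $3,5,\dots,2r+1$. If there are none, take $\xi=1$. For $R\ge1$, solve $\sum_{i=1}^rc_i\,i^l=-R^{-l}$ for $l=3,5,\dots,2r+1$. The matrix is a rescaled Vandermonde matrix that does not depend on $R$, so $|c_i|\le CR^{-3}$. Put mass one at the point $1$ and mass $|c_i|$ at the point $\sgn(c_i)\,iR$, and normalize. The required moments are proportional to $1+\sum_ic_i(iR)^l=0$, and $\E|\xi-1|\le CR^{-2}$.
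\end{proof}

\noindent\textbf{Outcomes.}
For $|s|\le1/2$, the density $\frac12e^{-|y|}(1+s\sgn y)$ has mean $s$ and second moment $2$. Its Kullback--Leibler (KL) divergence from the density with parameter $-s$ is $s\log\frac{1+s}{1-s}\le4s^2$. Its quantile function is
\[
y_s(u)=\log\frac{2u}{1-s}\quad\text{if }u\le\frac{1-s}2,\qquad y_s(u)=\log\frac{1+s}{2(1-u)}\quad\text{otherwise}.
\]
For each $u$, the map $s\mapsto y_s(u)$ is continuous, with piecewise derivative $1/(1-s)$ or $1/(1+s)$. In all constructions below we set $Y(j)=y_{m_j(X)}(U')$, where $U'$ is uniform and independent of $(D,X)$. Then Assumption \ref{as:unc} holds, and
\begin{equation}\label{eq:ite}
|Y(1)-Y(0)-\tau_0(X)|\le2\max_j\|m_j\|_\infty\cdot|\tau_0(X)| .
\end{equation}

\noindent\textbf{Reduction to Testing.}
Suppose that, for each $\sigma=\pm1$, a prior puts mass $1-o(1)$ on members of the model with $\sigma\Theta_\rho(P)\subset[\delta/2,\infty)$. Let $Q_\sigma$ be the resulting distribution of the sample. An estimate with $\sigma\hat\theta\le0$ then incurs a loss of at least $\delta/2$. Averaging over the two priors gives
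\begin{equation}\label{eq:lecam}
\Rpost(\rho)\ge\frac\delta4\big(1-\TV(Q_1,Q_{-1})-o(1)\big).
\end{equation}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
We shift the index by one. Let $k\ge1$ and $\rho>\rho_k$. We show that $\Rpost(\rho)\gtrsim r_{n,k+1}(\beta)$. Throughout, $X$ is uniform.

\medskip\noindent\textbf{Step 1: The Parametric Term.}
Let $p$ be constant and equal to the mean of a member of $\cN$, which coarsening allows. Take $m_0=0$ and $m_1=\sigma\delta$ with $\delta=cn^{-1/2}$. By \eqref{eq:ite}, $\sigma(Y(1)-Y(0))\ge\delta/2$ for every unit. The KL divergence between the two samples is at most $4c^2$. Pinsker's inequality and \eqref{eq:lecam} give $\Rpost(\rho)\gtrsim n^{-1/2}$. This completes the proof if $\beta\ge d/2$, so assume from now on that $\beta<d/2$.

\medskip\noindent\textbf{Step 2: The Priors.}
Take $\nu$ and $g$ from Lemma \ref{lem:sep} with $\cV=\cV_k$. Among polynomials of degree at most $k$, let $\cV^1$ contain those that vanish at $0$, and let $\cV^0$ contain those that vanish at $1$. Since $|\cZ|>k$, polynomials of degree at most $k$ embed injectively in $L^2(\nu)$. Hence $\cV_k=\cV^1\cap\cV^0$ in that space, and $\cV_k^\perp=(\cV^1)^\perp+(\cV^0)^\perp$. We can therefore write
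\begin{equation}\label{eq:split}
g=g_1-g_0,\qquad g_j\perp\cV^j\ \text{ in }L^2(\nu).
\end{equation}
Choose $\xi$ from Lemma \ref{lem:xi}, and a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that
\begin{equation}\label{eq:small}
\|g\|_\infty\Big(\E|\xi-1|+\int_{[0,1]^d}(1-\varphi^2)\Big)\le\frac18\min_It .
\end{equation}
A \emph{type} is a pair $(V,\xi)$. Let $\Lambda$ be the finitely supported distribution under which $V\sim\nu$ and $\xi$ are independent.

Divide $[0,1]^d$ into $M=h^{-d}$ cubes, with $1/h=\lceil n^{(k+1)/(2\beta+kd)}\rceil$. Since $\beta<d/2$, we have $n/M\to0$. Let $\delta=ch^\beta$, and rescale $\varphi$ to each cube. On a cube of type $(V,\xi)$, set
\begin{equation}\label{eq:dgp}
p=V,\qquad m_j=\sigma\delta\,\xi\,g_j(V)\,\varphi .
\end{equation}
For small $c$, we have $m_j\in\cH(\beta,L)$ and $|m_j|\le1/2$ under every assignment of types.

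Independent types could violate Assumption \ref{as:overlap}, so we fix their frequencies. Make $\lfloor M\Lambda(s)\rfloor$ tickets of each type $s$. Set aside the $O(1)$ surplus cubes, and assign the tickets to the other cubes uniformly at random. On the surplus cubes, let $m_0=m_1=0$, and let $p$ be the mean of $V$ under the mass of $\Lambda$ that was lost in rounding. The distribution of $p(X)$ is then a coarsening of $\nu$, so every realization belongs to the model.

\medskip\noindent\textbf{Step 3: Separation of the Targets.}
Let $(V,\xi)$ now denote the type of the cube containing $X$, defined arbitrarily on the surplus cubes. For every realization of the prior, its distribution is within $O(1/M)$ of $\Lambda$, and the distribution of $V$ given $W_0=1$ is within $O(1/M)$ of $\nu^t$. Outside the surplus cubes, $\tau_0=\sigma\delta\xi g(V)\varphi$. Since $|\xi\varphi-1|\le|\xi-1|+1-\varphi^2$ and $\P(W_0=1)\ge\min_It$, equations \eqref{eq:ite} and \eqref{eq:small} give
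\[
\E_{W_0}\Big|\frac{Y(1)-Y(0)}{\sigma\delta}-g(V)\Big|\le\frac18+O(\delta)+O(1/M).
\]
By Lemma \ref{lem:stab}, $\sigma\Theta_\rho(P)\subset[\delta/2,\infty)$.

\medskip\noindent\textbf{Step 4: Passing to Independent Types.}
Let $Q'_\sigma$ be the distribution of the sample when all cubes receive independent types from $\Lambda$. Given the covariates, the sample depends on the types of at most $n$ cubes. For an urn with $M'$ tickets of $T$ types, the distributions of $n$ draws with and without replacement are within $2Tn/M'$ in total variation (Diaconis and Freedman, 1980, Theorem 4). Our ticket frequencies are within $O(1/M)$ of $\Lambda$, and the sample meets a surplus cube with probability $O(n/M)$. Hence
\begin{equation}\label{eq:urn}
\TV(Q_\sigma,Q'_\sigma)\le Cn/M .
\end{equation}

\medskip\noindent\textbf{Step 5: Cubes with at Most $k$ Observations.}
Under $Q'_\sigma$, the cubes are independent given the covariates. Consider a cube with $N$ observations, and let $\varphi_i=\varphi(X_i)$. Relative to counting measure times the standard Laplace distribution, $(D_i,Y_i)_{i\le N}$ has density
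\begin{equation}\label{eq:lik}
\E_\Lambda\Big[\pi(V)\prod_{i=1}^N\big(1+\sigma\delta\,\xi\,g_{D_i}(V)\,\varphi_i\sgn Y_i\big)\Big],
\qquad\pi(z)=\prod_{i=1}^Nz^{D_i}(1-z)^{1-D_i}.
\end{equation}
Suppose $N\le k$, and expand in powers of $\sigma\delta$. The even powers do not depend on $\sigma$. An odd power $l\ge3$ carries the factor $\E\xi^l=0$. The linear term is a combination of the integrals $\int\pi g_{D_i}\,d\nu$. Each of these is zero by \eqref{eq:split}, because $\pi\in\cV^{D_i}$. Thus \eqref{eq:lik} does not depend on $\sigma$ when $N\le k$.

\medskip\noindent\textbf{Step 6: The Remaining Cubes.}
By the joint convexity of the KL divergence, a cube with $N>k$ observations contributes at most $CN\delta^2$. The expected number of observations that share their cube with at least $k$ others is at most $n\binom{n-1}kM^{-k}$. Therefore
\begin{equation}\label{eq:KL}
\mathrm{KL}(Q'_1,Q'_{-1})\le C\delta^2n^{k+1}M^{-k}\le Cc^2 .
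\end{equation}
For small $c$, Pinsker's inequality and \eqref{eq:urn} give $\TV(Q_1,Q_{-1})\le1/2$. By \eqref{eq:lecam}, $\Rpost(\rho)\gtrsim\delta\asymp r_{n,k+1}(\beta)$.
\end{proof}

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition \ref{prop:rho}]
The spaces $\cV_k$ are nested and $\cV_1=\{0\}$. If $\rho_k=1$, a maximizer $w$ equals $t$ on every support, and hence identically. This contradicts $w(1)=0$. By the Weierstrass theorem, for each $\epsilon>0$ there is a polynomial $q$ with $(1-\epsilon)t\le z(1-z)q\le t$ on $I$, so $\rho_k\to1$.

For $k=2$, the maximizer is $z(1-z)$ divided by $\max_I z(1-z)/t(z)$. Hence $0<\rho_2\le\inf_\nu\MIV(\nu)$. For the reverse inequality, mix any $\nu\in\cN$ with a vanishing amount of a member of $\cN$ whose support nearly attains this maximum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
For $k=2$, the maximizer is $z^2/\overline f$, and Jensen's inequality gives $\rho_2'=1/\overline f$. The other claims about $\rho_k'$ follow as in Proposition \ref{prop:rho}, since $z$ is not in the span of its higher powers but is a uniform limit on $I$ of their combinations. Put $s=\alpha+\beta$.

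\medskip\noindent\textbf{Part 1: Upper Bound.}
Let $\rho<\rho_k'$, and let $w=\sum_{j=2}^kw_jz^j$ attain $\rho_k'$. Use blocks of side $1/J$ and cubes of side $h\asymp n^{-k/(2s+(k-1)d)}$, and let $A$ now average over cubes. Let $\tilde p$ and $\bar p$ be the probabilities of treatment given the block and given the cube. Let $\hat p$ be the sample analog of $\tilde p$, truncated to $[\eta,1-\eta]$ and set to $1/2$ on empty blocks. Replace \eqref{eq:stat} by
\[
\frac{(1-D_1)(Y_2-Y_1)}{\hat p(X_1)(1-\hat p(X_1))}\ \sum_{j=2}^kw_j\prod_{l=2}^jA(X_1,X_l).
\]
Given that two units lie in a cube $G$, the mean of $(1-D_1)(Y_2-Y_1)$ is
\[
\cov(D,Y\mid G)=\cov(p,m_0\mid G)+(1-\bar p)\,\E[p\tau_0\mid G],
\]
and the first term on the right is $O(h^s)$. The cube has probability $h^dAf$. With $\tilde p$ in place of $\hat p$, the two statistics therefore have means $\E[\omega\tau_0]+O(h^s)$ and $\E[\omega]$, where
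\[
\omega=\frac{w(Af)}{Af}\cdot\frac{p(1-\bar p)}{\tilde p(1-\tilde p)} .
\]
The first factor lies in $[0,1]$. Its expectation is $\int w(Af(x))\,dx\ge\rho_k'$, because under Lebesgue measure $Af$ takes values in $I$ and has mean one. The second factor is positive and equals $1+O(J^{-\alpha})$. For large fixed $J$, then, $\omega/\E[\omega]$ is a weighting rule of validity $\rho$.

On each block, the statistic is a sum of $U$-statistics of orders $j\le k$ that satisfy \eqref{eq:var}, and $\E|\hat p-\tilde p|\le Cn^{-1/2}$. Step 3 of the upper bound in Theorem \ref{thm:main} now gives the rate $r_{n,k}(s)$.

\medskip\noindent\textbf{Part 2: Lower Bound.}
Let $k\ge1$ and $\rho>\rho_k'$. We show that $\Rpost(\rho)\gtrsim r_{n,k+1}(s)$. The parametric term is obtained as before, with $p=1/2$, so assume $s<d/2$.

Apply Lemma \ref{lem:sep} to the mean-one distributions with compact support in $(\underline f,\overline f)$. This class is admissible, and shrinking distributions toward one shows that it has the same thresholds. We obtain $\nu$ and $g$ with $\int z^Ng\,d\nu=0$ for $2\le N\le k$. Choose $\xi$ and $\varphi$ as in \eqref{eq:small}. Let
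\[
1/h=\lceil n^{(k+1)/(2s+kd)}\rceil,\quad \delta_1=ch^\alpha,\quad\delta_2=ch^\beta,\quad n'=2n/\underline f,\quad\lambda=n'h^d\to0 .
\]
Give the $h^{-d}$ cubes independent types $(V,\xi,\zeta)$, whose components are independent, with $V\sim\nu$ and $\zeta$ uniform on $\{-1,1\}$. Let $\bar V$ be the average of $V$ over the cubes. On each cube, set
\[
f=\frac V{\bar V},\qquad p=\frac{1+\delta_1\zeta\varphi}2,\qquad
m_j=-\frac{\sigma\delta_2\,\zeta\xi\,e^{\lambda V}g(V)\,\varphi}{1+(2j-1)\delta_1\zeta\varphi}.
\]
Then
\[
\tau_0=\sigma\delta\,\xi\,g(V)\,\varphi^2\cdot\frac{e^{\lambda V}}{1-\delta_1^2\varphi^2},\qquad\delta=2\delta_1\delta_2 .
\]
The conditions on $p$ and $m_j$ hold for small $c$. By the law of large numbers, the frequencies of the types converge. With prior probability $1-o(1)$, therefore, $f$ takes values in $I$ and the value of $V$ at $X$ has a distribution close to $\nu^t$. By \eqref{eq:ite}, \eqref{eq:small}, and Lemma \ref{lem:stab}, also $\sigma\Theta_\rho(P)\subset[\delta/2,\infty)$ with prior probability $1-o(1)$.

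To bound the total variation, suppose we observe a Poisson number of draws from $P$, with mean $n'\bar V\ge2n$. With probability $1-o(1)$ there are at least $n$ draws, and $n$ of them chosen at random form an ordinary sample. It therefore suffices to bound the distance in the Poisson experiment.

In that experiment the covariates have intensity $n'V$, so the cubes are independent. Take as reference the Poisson process with intensity $n'$, a fair coin for $D$, and standard Laplace outcomes. On a cube with $N$ observations, the density relative to this reference is
\[
\mathcal L_\sigma=\E\Big[e^{\lambda(1-V)}V^N\prod_{i=1}^N\Big(1+\zeta\varphi_i\big\{\delta_1(2D_i-1)-\sigma\delta_2\,\xi e^{\lambda V}g(V)\sgn Y_i\big\}\Big)\Big].
\]
A term in $\delta_1^{\,r}\delta_2^{\,l}$ contributes to $\mathcal L_1-\mathcal L_{-1}$ only if $l$ is odd and, after averaging over $\zeta$, only if $r$ is odd as well. This requires $N\ge2$. If $N\le k$, the terms with $l\ge3$ vanish because $\E\xi^l=0$, and those with $l=1$ are multiples of $\int z^Ng\,d\nu=0$. So $\mathcal L_1=\mathcal L_{-1}$ for $N\le k$.

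For $N>k$, the same expansion gives $|\mathcal L_1-\mathcal L_{-1}|\le C^N\delta$, while $\mathcal L_{-1}\ge C^{-N}$. The $\chi^2$ divergence on one cube, which bounds the KL divergence, is thus at most
\[
\sum_{N>k}\frac{\lambda^N}{N!}\,C^{3N}\delta^2\lesssim\lambda^{k+1}\delta^2 .
\]
Summing over the cubes gives a KL divergence of at most $Cn^{k+1}h^{kd}\delta^2\le C'c^4$. For small $c$, \eqref{eq:lecam} yields $\Rpost(\rho)\gtrsim\delta\asymp r_{n,k+1}(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strata}]
For the upper bound, use \eqref{eq:stat} with $\hat f=1$ and $K(x,x')=A(x,x')=M\cdot1\{x=x'\}$. By \eqref{eq:tuple}, the two statistics have means $\E[w(p)\tau_0]$ and $\E[w(p)]$. The ratio of these means is a weighted estimand with weights proportional to $w(p)/t(p)$, which have validity $\rho$ by \eqref{eq:w}. The bound \eqref{eq:var} holds with $M$ in place of $h^{-d}$, and truncation bounds the error by $4L$. The rest of Step 3 of the upper bound is unchanged.

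For the lower bound, Step 1 of the earlier proof gives $n^{-1/2}$, which suffices when $M\le C_1n$. When $M>C_1n$, repeat Steps 2--6 with $k-1$ in place of $k$, strata in place of cubes, $\varphi=1$, and $\delta=c\min\{1,(M^{k-1}/n^k)^{1/2}\}$. A large $C_1$ makes \eqref{eq:urn} and the $O(1/M)$ terms small. A small $c$ does the same for \eqref{eq:KL} and the $O(\delta)$ term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
If $\rho\le\rho_k$, let $w$ attain \eqref{eq:rho}. By \eqref{eq:tuple}, applied to $Y$ and to $D$, the estimand $\E[w(p)\tau_0]/\E[w(p)]$ is identified. It is the average effect for $W^*=W_0\cdot1\{U\le w(p)/t(p)\}$, whose share is at least $\rho_k$.

If $\rho>\rho_k$, let $X=(V,\xi)\sim\Lambda$, and define $P_\sigma$ by \eqref{eq:dgp} with $\varphi=1$ and a small fixed $\delta$. Then $p(X)\sim\nu\in\cN$. By Step 5 of the lower bound, $P_1$ and $P_{-1}$ give the same distribution of $(Y_i,D_i)_{i=1}^k$. By Step 3, $\Theta_\rho(P_1)$ and $\Theta_\rho(P_{-1})$ are disjoint. No identified estimand can belong to both.
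\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ols}]
The class $\cN_\nu$ is admissible, with $I=\supp\nu$. Its members have the same mean, and $\int z(1-z)\,d\nu'$ is smallest at $\nu'=\nu$. Hence $\rho_2=\MIV(\nu)$. The upper bound is inherited from the larger model.

Each distribution in the lower bound for $\cN_\nu$ has a propensity score $p'$ that is constant on cubes, with $h=1$ in Step 1. Let $\nu'\in\cN_\nu$ be its distribution. By Strassen's (1965) theorem on the convex order, there are distributions $G_z$ with mean $z$ such that $\int G_z\,d\nu'(z)=\nu$. Let $R\ge n^3$ be a multiple of $1/h$, add independent uniform variables $U_1,\dots,U_R$ to the prior, and replace $p'$ by
\[
p(x)=G_{p'(x)}^{-1}\big((Rx_1+U_{\lceil Rx_1\rceil})\bmod1\big),
\]
where $x_1$ is the first coordinate of $x$. For every realization, $p(X)\sim\nu$, and $p$ averages to $p'$ on each cube. The separation of the targets is therefore unaffected. With probability at least $1-n^2/R$, no two observations share the index $\lceil Rx_1\rceil$. In that case, averaging over the $U$'s gives the same conditional distribution of the sample as $p'$ does. So $Q_\sigma$ changes by at most $1/n$ in total variation.
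\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cheb}]
Let $k\ge2$. The class contains all point masses on $I$, so the objective in \eqref{eq:rho} is $\min_Ib$, where $b=w/t$. If $W_0=D$, then $b$ ranges over polynomials of degree at most $k-1$ with $b(1)=0$. If $W_0=1$, replacing $b(z)$ by $[b(z)+b(1-z)]/2$ does not lower the objective and reduces the degree to at most $2\lfloor k/2\rfloor$. In both cases we may assume $\deg b\le j$.

Suppose that $r\le b\le1$ on $I$. Since $b(1)=0$, we have $r<1$. The polynomial $(1+r-2b)/(1-r)$ is bounded in absolute value by one on $I$, and it equals $(1+r)/(1-r)$ at $z=1$. Let $T_j$ be the Chebyshev polynomial of degree $j$, and let $x_0=1/(1-2\eta)$. Among polynomials of degree at most $j$ bounded by one on $[-1,1]$, $T_j$ has the largest value at $x_0$. Hence $(1+r)/(1-r)\le T_j(x_0)$. Equality holds for
\[
b(z)=\frac{T_j(x_0)-T_j(x_0(2z-1))}{T_j(x_0)+1},
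\]
which also vanishes at $z=0$ when $j$ is even. Thus $\rho_k=(T_j(x_0)-1)/(T_j(x_0)+1)$. Finally, $x_0=(\kappa+\kappa^{-1})/2$, so $T_j(x_0)=(\kappa^j+\kappa^{-j})/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iv}]
The lower bound follows from the submodel with $D=Z$. For the upper bound, compute \eqref{eq:stat} for the entire population with $Z$ as the treatment, once with outcome $Y$ and once with outcome $D$. By \eqref{eq:mean} and \eqref{eq:var}, the two statistics estimate $\E[\omega(X)W_0(Y(1)-Y(0))]$ and $\E[\omega(X)W_0]$ with mean error $O(r_{n,k}(\beta))$, where $W_0$ indicates the compliers.

For $\cN^\eta$, \eqref{eq:w} implies $\rho^\circ\le w\le1$ on $I$. By \eqref{eq:omega}, $\inf\omega\ge\rho\sup\omega$ for large $J$. So $\omega/\E_{W_0}[\omega]$ has validity $\rho$, whatever the distribution of $X$ among compliers. Since $\P(W_0=1)\ge1/L$, the second expectation is bounded away from zero and the estimand is bounded by a known constant. Truncating the ratio of the two statistics at that constant completes the proof, as in Step 3 of the upper bound.
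\end{proof}

\end{document}
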